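# A Converse to Tanaka's Existence Theorems for Cone Saddle Points of Smooth Functions in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka gave sufficient conditions, in terms of two linear scalarizations, for a vector-valued function to have a proper, an ordinary or a weak cone saddle point. We consider $C^2$ functions on products of finite-dimensional convex bodies, with values in $\mathbb R^k$, $k\ge2$, ordered by a closed pointed convex cone with nonempty interior. We require existence to persist when copies of the function are added and coupled by any continuous cone-convex-concave term. Tanaka's conditions then become necessary, except that for ordinary saddle points each player may satisfy either of two of them. For every function violating the relevant condition, we construct a coupling with no saddle point of that type. For weak saddle points, $k$ copies suffice. If auxiliary variables are allowed and the condition for proper saddle points fails, $2k-2$ copies suffice to remove all ordinary saddle points. Examples show that neither number can be lowered, for any such cone.

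**Key words.** cone saddle points, semi-saddle points, scalarization, proper efficiency, converse theorems.

## 1. Introduction

Cone saddle points are the equilibria of zero-sum games with vector payoffs. Since the work of Shapley [9] and Nieuwenhuis [7], their existence has commonly been proved by scalarization. Tanaka [10] distinguished three types and allowed the players to use different positive functionals $\lambda$ and $\mu$. Let $f$ be continuous on a product of compact convex sets, with $\lambda f$ convex in the first variable and $\mu f$ concave in the second. He proved that $f$ has

- a proper saddle point, if $\lambda$ and $\mu$ are strictly positive [10, Cor.4.3];
- a saddle point, if the convexity and concavity are strict [10, Cor.4.10];
- a weak saddle point, if $\lambda$ and $\mu$ are nonzero [10, Cor.4.15].

None of these hypotheses is necessary for a single function, and existence is also known under quasiconvexity assumptions; see [6], [8] and [11]. Unlike quasiconvexity, however, Tanaka's hypotheses survive when copies of the game are played together and joined by a convex-concave term.

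Our aim is to determine how far his hypotheses can be weakened without losing this property. For $C^2$ functions in finite dimensions, Theorem 3.1 gives the answer. The hypotheses for proper and weak saddle points cannot be weakened at all. For ordinary saddle points, each player must have either strict positivity or strict convexity (concavity). With $k$ criteria, the number of copies needed in the worst case to force the weak hypothesis is exactly $k$. When auxiliary variables are allowed, the number needed to force strict positivity is exactly $2k-2$.

The closest earlier results known to us concern quasiconvexity. Crouzeix [2] showed that a real function is convex if all its linear perturbations are quasiconvex; see also [4]. Kuroiwa, Popovici and Rocca [5] extended this to cone-convexity. Debreu and Koopmans [3] derived convexity of summands from quasiconvexity of a sum in independent variables. The ideas of perturbing and of forming sums come from these works. Here only the existence of saddle points is assumed, and the conclusion depends on their type.

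Section 2 introduces couplings and gives the sufficient conditions. Section 3 constructs the counterexamples that prove necessity. Section 4 shows that the numbers $k$ and $2k-2$ are best possible.

In what follows, $Z=\mathbb R^k$ with $k\ge2$, and $Z_+$ is a closed pointed convex cone with nonempty interior. We write $z\le z'$ if $z'-z\in Z_+$, and $z<z'$ if $z'-z\in\operatorname{int}Z_+$. Fix $e>0$ and put
$$B:=\{\lambda\in Z_+^*\mid \lambda e=1\},\qquad B^\circ:=\{\lambda\in B\mid \lambda z>0\ \ \forall z\in Z_+\setminus\{0\}\},$$
where $Z_+^*$ is the dual cone. The set $B$ is compact and convex, and $B^\circ$ is convex and spans $Z^*$. The norm $\|z\|:=\max_{\lambda\in B}|\lambda z|$ satisfies $-\|z\|e\le z\le\|z\|e$. We use the separation theorem in this form:

$(*)$ If a nonempty convex subset of $Z$ contains no $z<0$, then some $\lambda\in B$ is nonnegative on it.

The sets $X\subset\mathbb R^m$ and $Y\subset\mathbb R^{m'}$, where $m,m'\ge1$, are compact and convex with nonempty interior, and $f:X\times Y\to Z$ is continuous. We call $f$ *smooth* if it is $C^2$ on a neighborhood of $X\times Y$. Euclidean norms are written $|\cdot|$.

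## 2. Sufficient conditions for saddle points of couplings

Let $U$ and $V$ be nonempty compact convex subsets of Euclidean spaces, and let $F:U\times V\to Z$. The minimizer chooses $u\in U$ and the maximizer chooses $v\in V$. We first recall the notions of [10].

DEFINITION 2.1. (a) A point $(u,v)$ is a *saddle point* of $F$ if neither $F(u,v)-F(U,v)$ nor $F(u,V)-F(u,v)$ meets $Z_+\setminus\{0\}$.

(b) It is a *weak saddle point* if neither set meets $\operatorname{int}Z_+$.

(c) A saddle point is *proper* if, at $F(u,v)$, the closed contingent cone of $F(U,v)+Z_+$ meets $-Z_+$ only in $0$, and that of $F(u,V)-Z_+$ meets $Z_+$ only in $0$.

(d) A point $(u,v)$ is a *semi-saddle point* of $(\lambda F,\mu F)$ if $u$ minimizes $\lambda F(\cdot,v)$ and $v$ maximizes $\mu F(u,\cdot)$.

By [10, Cor.2.5], such a semi-saddle point is a weak saddle point if $\lambda,\mu\in B$, and a proper saddle point if $\lambda,\mu\in B^\circ$. Since $Z_+$ is closed, a function $b$ is $Z_+$-(convex-concave) in the sense of [10] exactly when $\lambda b$ is convex-concave for every $\lambda\in B$.

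DEFINITION 2.2. (a) A *coupling* of $f$ with $N$ copies is a function
$$F=\sum_{j=1}^N f(x_j,y_j)+b$$
on $X^N\times Y^N$, where $b$ is continuous and $Z_+$-(convex-concave).

(b) An *extended coupling* is a function of the same form on $(X^N\times A)\times(Y^N\times A')$. Here $A,A'$ are nonempty compact convex subsets of Euclidean spaces, and $b$ may depend on all the variables. The coordinates in $A$ and $A'$ are called *auxiliary variables*.

Define the compact convex sets
$$W_1:=\{\lambda\in B\mid \lambda f(\cdot,y)\text{ is convex for all }y\},$$
$$W_2:=\{\mu\in B\mid \mu f(x,\cdot)\text{ is concave for all }x\}.$$
For $i=1,2$, Tanaka's hypotheses on player $i$ are as follows.

$(\mathrm P_i)$ $W_i\cap B^\circ\ne\emptyset$.

$(\mathrm S_i)$ For some member of $W_i$, all the functions in the definition of $W_i$ are strictly convex ($i=1$) or strictly concave ($i=2$).

$(\mathrm W_i)$ $W_i\ne\emptyset$.

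In Section 4 we will need an existence theorem in which the functionals may depend on the point.

THEOREM 2.3. *Let $F:U\times V\to Z$ be continuous, and let $\Lambda_1,\Lambda_2\subset B$ be nonempty, compact and convex. Suppose that for all finite convex combinations $u=\sum\alpha_ju_j$ in $U$ and $v=\sum\beta_jv_j$ in $V$ there are $\lambda\in\Lambda_1$ and $\mu\in\Lambda_2$ with*
$$\lambda F(u,v)\le\sum\alpha_j\lambda F(u_j,v),\qquad \mu F(u,v)\ge\sum\beta_j\mu F(u,v_j).$$
*Then $(\lambda F,\mu F)$ has a semi-saddle point for some $\lambda\in\Lambda_1$ and $\mu\in\Lambda_2$.*

PROOF. Take dense sequences $(u_j)$ in $U$ and $(v_j)$ in $V$, and fix $n$. Let four players choose probability vectors $\alpha,\beta\in\mathbb R^n$ and functionals $\lambda\in\Lambda_1$, $\mu\in\Lambda_2$. Put $u=\sum\alpha_ju_j$ and $v=\sum\beta_jv_j$. The players maximize, respectively,
$$-\sum\alpha_j\lambda F(u_j,v),\qquad \sum\beta_j\mu F(u,v_j),$$
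$$\lambda\Big[\sum\alpha_jF(u_j,v)-F(u,v)\Big],\qquad \mu\Big[F(u,v)-\sum\beta_jF(u,v_j)\Big].$$
Each payoff is continuous, and affine in its owner's variable. Kakutani's theorem gives a Nash equilibrium. There the last two payoffs are nonnegative by hypothesis. Hence, for $l\le n$,
$$\lambda F(u,v)\le\sum\alpha_j\lambda F(u_j,v)\le\lambda F(u_l,v),$$
and likewise $\mu F(u,v)\ge\mu F(u,v_l)$. A cluster point of $(u,v,\lambda,\mu)$ as $n\to\infty$ has the required property. □

COROLLARY 2.4. (i) *If $(\mathrm P_1)$ and $(\mathrm P_2)$ hold, every extended coupling has a proper saddle point.*

(ii) *If, for each $i$, $(\mathrm P_i)$ or $(\mathrm S_i)$ holds, every coupling has a saddle point.*

(iii) *If $(\mathrm W_1)$ and $(\mathrm W_2)$ hold, every extended coupling has a weak saddle point.*

PROOF. Let $\lambda,\mu$ be the functionals given by the hypotheses. Theorem 2.3 with $\Lambda_1=\{\lambda\}$ and $\Lambda_2=\{\mu\}$ gives a semi-saddle point $(u,v)$. This proves (i) and (iii).

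For (ii), suppose that $F(u,v)-F(u',v)\in Z_+\setminus\{0\}$. Under $(\mathrm P_1)$ this contradicts the minimality of $u$. Under $(\mathrm S_1)$ it gives a second minimizer of the strictly convex function $\lambda F(\cdot,v)$. The maximizer is treated in the same way. □

REMARK 2.5. Apart from the mixed case of (ii), Corollary 2.4 is contained in [10]. The existence of a weak saddle point under the hypothesis of Theorem 2.3 also follows from [8].

## 3. Necessary conditions for saddle points of couplings

Our main results are the following.

THEOREM 3.1. *Let $f$ be smooth.*

(i) *Every coupling has a proper saddle point if and only if $(\mathrm P_1)$ and $(\mathrm P_2)$ hold.*

(ii) *Every coupling has a saddle point if and only if, for each $i$, $(\mathrm P_i)$ or $(\mathrm S_i)$ holds.*

(iii) *Every coupling has a weak saddle point if and only if $(\mathrm W_1)$ and $(\mathrm W_2)$ hold.*

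*If the condition in (iii) fails, there is a counterexample with $k$ copies. If the condition in (i) or (ii) fails, there is one with at most $4k^2(\max\{m,m'\}+1)$ copies.*

THEOREM 3.2. *Let $f$ be smooth. If $(\mathrm P_1)$ or $(\mathrm P_2)$ fails, some extended coupling with at most $2k-2$ copies has no saddle point.*

In the lemmas below, $f$ is smooth. The first two allow us to restrict the strategy sets and to replace auxiliary variables by further copies of $f$. The first uses the standard exact penalty; see [1, Prop.2.4.3].

LEMMA 3.3. *Let $F$ be a Lipschitz coupling with $N$ copies, and let $U\subset X^N$ and $V\subset Y^N$ be nonempty, compact and convex. If $F|_{U\times V}$ has no saddle point of a given type, then some coupling with $N$ copies has none of that type.*

PROOF. Let $\ell$ be a Lipschitz constant of $F$, and add to $F$ the term
$$(\ell+1)[\operatorname{dist}(u,U)-\operatorname{dist}(v,V)]e.$$
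Moving $u$ to its nearest point in $U$ changes the new payoff by a vector $\le-\operatorname{dist}(u,U)e$. The symmetric statement holds for $v$. Thus all weak saddle points lie in $U\times V$, where the added term vanishes. A saddle point of any type lying in $U\times V$ is one of the same type for the restriction. □

Given a segment $\bar x+[-1,1]h\subset X$ with $h\ne0$, and a point $\bar y\in Y$, we call
$$\omega(s):=f(\bar x+sh,\bar y)-f(\bar x,\bar y)-sf_x(\bar x,\bar y)h$$
a *remainder* of the segment. Remainders of segments in $Y$ are defined symmetrically. Each remainder is $C^2$, with $\omega(0)=\omega'(0)=0$.

LEMMA 3.4. *Let $G=\sum_{j\le N}f(x_j,y_j)+b$ be a Lipschitz extended coupling with $M$ auxiliary variables ranging independently over $[-1,1]$. To each such variable $s$ assign a remainder $\omega_s$ of a segment in its owner's set, $X$ or $Y$. Assume that this segment is a longest chord, unless $s$ occurs only in a biaffine summand of $b$. If $G+\sum_s\omega_s(s)$ has no saddle point of a given type, then some coupling with $N+M$ copies has none of that type.*

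PROOF. For an auxiliary variable $s$ of the minimizer, add a new copy $f(x,y)$. Replace $s$ in $b$ by
$$s(x):=\langle x-\bar x,h\rangle/|h|^2,$$
and subtract the affine function $f(\bar x,\bar y)+s(x)f_x(\bar x,\bar y)h$.

For a longest chord, $|x-\bar x\pm h|\le2|h|$ gives $|s(x)|\le1$ on $X$. A biaffine summand is defined for all real $s$. In either case the new coupling term is well defined, Lipschitz and $Z_+$-(convex-concave). Restricting $x$ to the segment and $y$ to $\bar y$ recovers the old function plus $\omega_s(s)$.

Do this for all auxiliary variables of both players, and apply Lemma 3.3. □

The next lemma lets the maximizer hold the minimizer at a prescribed point.

LEMMA 3.5. *Let $K>0$, $D\ge1$ and $R>8KD$. Let $U\subset\mathbb R^l$ be compact and convex, with $0\in U$ and $|u|\le D$ on $U$. On $U\times[-1,1]^l$ consider*
$$F(u,p)=g(u)+\Psi(u,p)+\big(R\langle p,u\rangle-4K|p|^2\big)e,$$
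*where $g$ and $\Psi$ are $Z$-valued and $\|\Psi(u,p)\|\le K(|u|^2+|p|^2)$. Let $(u,p)$ be a weak saddle point. If $g\equiv0$ or $\langle p,u\rangle\le0$, then $u=p=0$.*

PROOF. We have $R\langle p,u\rangle\le K(|u|^2+2|p|^2)$. This is clear if $\langle p,u\rangle\le0$. If $g\equiv0$, its failure would give $F(0,p)<F(u,p)$.

Put $p'=u/D\in[-1,1]^l$, so that $|p'|\le|u|$. Then
$$\begin{aligned}F(u,p')-F(u,p)&\ge\big[R|u|^2/D-R\langle p,u\rangle-7K|u|^2+3K|p|^2\big]e\\&\ge\big[(R/D-8K)|u|^2+K|p|^2\big]e.\end{aligned}$$
The last coefficient cannot be positive, so $u=p=0$. □

Write $\Phi^r(x,y):=\sum_{j=1}^rf(x_j,y_j)$ on $X^r\times Y^r$.

LEMMA 3.6. (a) *If $W_1=\emptyset$, then $\Phi^k_{xx}(x,y)[h,h]<0$ for some interior point $(x,y)$ and some $h$.*

(b) *Let $W_1\ne\emptyset$, and let $z\in Z$ satisfy $\lambda z\le0$ for all $\lambda\in W_1$. For each $\varepsilon>0$ there are an interior point $(x,y)$ and a vector $h$ with*
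$$\Phi^{k-1}_{xx}(x,y)[h,h]+z\le\varepsilon e.$$

PROOF. Let $\mathcal Q$ be the set of all vectors $f_{xx}(x,y)[h,h]$ at interior points. It is closed under nonnegative multiples, and $W_1$ consists of those $\lambda\in B$ that are nonnegative on $\mathcal Q$.

Consider the convex cone generated by $\mathcal Q$ in case (a), and by $\mathcal Q\cup\{z-\varepsilon e\}$ in case (b). By $(*)$ it contains a vector $<0$. By Carathéodory's theorem for cones, this vector is a nonnegative combination of at most $k$ generators. This proves (a).

In (b), the generator $z-\varepsilon e$ must have a positive coefficient, since $W_1\ne\emptyset$. Dividing by this coefficient gives the assertion. □

The points in (b) depend on $\varepsilon$, whereas a counterexample has only finitely many copies. The main construction therefore uses two teams of $k-1$ copies, which visit these points in turn. One team stays at such a point while the other moves to the next.

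LEMMA 3.7. *Let $W_1\neq\emptyset$, and let $\lambda z\le0$ for all $\lambda\in W_1$. Let $\omega_1,\omega_2:[-1,1]\to Z$ be $C^2$ functions vanishing at $0$ together with their first derivatives. Then there is a function $G_z$ with the following properties.*

(a) *It arises from a Lipschitz extended coupling with $2k-2$ copies and $2m(k-1)+2$ auxiliary variables, ranging independently over $[-1,1]$, by adding $\omega_1(s)$ for each auxiliary variable $s$ of the minimizer and $\omega_2(s)$ for each one of the maximizer.*

(b) *It is $C^1$ in the minimizer's variables. At every weak saddle point, the minimizer has a feasible direction in which the derivative of $G_z$ is $\le-z$.*

PROOF. Put $r=k-1$, $\Phi=\Phi^r$ and $D=\max\{1,\operatorname{diam}X^r\}$. Choose $K>0$ such that $\Phi$ and its derivative are $K$-Lipschitz and $\|\omega_1''\|,\|\omega_2''\|\le K$. Put $R=20KD$.

*Step 1: two curves.* By Lemma 3.6(b), for $n\ge0$ there are interior points $(x_n,y_n)$ of $X^r\times Y^r$ and vectors $h_n$ such that
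$$q_n+z\le10^{-n-2}e,\qquad q_n:=\Phi_{xx}(x_n,y_n)[h_n,h_n].\tag{1}$$
The triples $w_n:=(x_n,y_n,\Phi_x(x_n,y_n))$ are bounded, and (1) survives passage to a subsequence. Given $\delta>0$, we may therefore assume that $|w_n-w_\infty|\le\delta\,1000^{-n}$ for some $w_\infty$.

Let $J_n:=(10^{-n-1}/3,\ 3\cdot10^{-n})$. The intervals $J_{n+2}$ and $J_n$ are separated by a gap of length $10^{-n}/300$. For $i=0,1$, define a curve $\gamma_i=(\phi_i,\psi_i,T_i)$ on $\mathbb R$ as follows.

- It equals $w_n$ on $J_n$ whenever $n\equiv i\pmod2$.
- It equals $w_\infty$ on $(-\infty,0]$, and $w_i$ to the right of $J_i$.
- In each gap it runs along the segment from $w_{n+2}$ to $w_n$, using a rescaling of one fixed smooth step function that is constant near its endpoints.

On the $n$th gap, its first two derivatives are $O(\delta100^{-n})$ and $O(\delta10^{-n})$. Thus $\gamma_i$ is $C^2$, and
$$|\gamma_i''(t)|=O(\delta),\qquad|\gamma_i'(t)|=O(\delta)|t|.\tag{2}$$
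The implied constants here and below do not depend on $\delta$. By convexity, $\phi_i$ and $\psi_i$ take values in $X^r$ and $Y^r$.

*Step 2: the payoff.* The minimizer chooses $x^0,x^1\in X^r$ and $a\in[-1,1]$. The maximizer chooses $y^0,y^1\in Y^r$, $p^0,p^1\in[-1,1]^{mr}$ and $\tau\in[-1,1]$. With $\Omega(p):=\sum_j\omega_2(p_j)$, set
$$\begin{aligned}G_z:={}&\sum_{i=0}^1\big[\Phi(x^i,y^i)+\Omega(p^i)\big]+\omega_1(a)+\omega_2(\tau)+b,\\ b:={}&R\big(\tfrac12a^2+a\tau-\tfrac12\tau^2\big)e-Raz-\sum_{i=0}^1T_i(\tau)x^i\\&+\sum_{i=0}^1\big[R\langle p^i,x^i-\phi_i(a)\rangle-4K|p^i|^2-R|y^i-\psi_i(\tau)|\big]e.\end{aligned}$$

Let $\lambda\in B$. In the minimizer's variables, $\lambda b$ is an affine function of $(x^0,x^1)$ plus a function of $a$ with second derivative $R+O(\delta)$.

For the maximizer's variables, write
$$-|y^i-\psi_i(\tau)|=\min_{|\nu^i|\le1}\langle\nu^i,y^i-\psi_i(\tau)\rangle.$$
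For fixed $\nu^0,\nu^1$ we obtain the sum of an affine function of $(y^0,y^1)$, a concave function of $(p^0,p^1)$, and a function of $\tau$ with second derivative $-R+O(\delta)$. A minimum of concave functions is concave. Hence $b$ is $Z_+$-(convex-concave) for small $\delta$. This gives (a), and the differentiability in (b) is clear.

*Step 3: the variables $a$ and $\tau$.* Consider a weak saddle point. If $\tau\neq a$ and $\tau$ moves towards $a$ at unit speed, the term $R(a\tau-\frac12\tau^2)e$ has derivative $R|a-\tau|e$. By (2), the other terms change, in norm, at a rate of at most $(K+O(\delta))|\tau|$. For small $\delta$ this is at most $R|\tau|/10$. Therefore
$$|a-\tau|\le|\tau|/10.$$
In particular, $a$ and $\tau$ have the same sign, and $|a|/2\le|\tau|\le2|a|$.

Similarly, for small $\delta$,
$$\big\|\partial_aG_z-R[(a+\tau)e-z]\big\|\le(K+O(\delta))|a|\le R|a|/10.$$
It follows that
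$$\partial_aG_z\ge R(ae-z)\ \text{ if }a>0,\qquad \partial_aG_z\le-Rz\ \text{ if }a\le0.\tag{3}$$
If $a\le0$, increasing $a$ at speed $1/R$ is the direction required in (b).

*Step 4: the case $a>0$ is impossible.* Choose $n\ge0$ with $10^{-n-1}\le a\le10^{-n}$, and let $i\equiv n\pmod 2$. Then $a,\tau\in J_n$, so $\gamma_i(a)=\gamma_i(\tau)=w_n$.

Moving $y^i$ to $y_n$ gains at least $(R-K)|y^i-y_n|e$. Hence $y^i=y_n$. Now freeze all variables except $u=x^i-x_n$ and $p=p^i$. Up to a constant, $G_z$ has the form in Lemma 3.5, with $g\equiv0$ and
$$\Psi(u,p)=\Phi(x_n+u,y_n)-\Phi(x_n,y_n)-\Phi_x(x_n,y_n)u+\Omega(p).$$
Thus $x^i=x_n$ and $p^i=0$.

For small $\sigma>0$, the minimizer can replace $x^i$ by $x_n+\sigma h_n$ and $a$ by $a-\sigma^2/(2R)$. No term of $G_z$ contains a product of these two variables, so the payoff changes by
$$\tfrac12\sigma^2\big(q_n-R^{-1}\partial_aG_z\big)+o(\sigma^2).$$
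By (1) and (3),
$$q_n-R^{-1}\partial_aG_z\le q_n+z-ae\le(10^{-n-2}-a)e<0.$$
The change is therefore $<0$ for small $\sigma$, a contradiction. □

PROOF OF THEOREM 3.1. Sufficiency is Corollary 2.4. For necessity, we may assume that the condition on player 1 fails, by exchanging the players and replacing $f$ with $-f$ if needed.

*Part (iii).* Let $W_1=\emptyset$, and take $x,y,h$ from Lemma 3.6(a). Scale $h$ so that $x\pm h\in X^k$, and choose $h'\ne0$ with $y\pm h'\in Y^k$. For $u,p\in[-1,1]$, let $\Psi(u,p)$ be $\Phi^k(x+uh,y+ph')$ minus its first-order Taylor polynomial at $(0,0)$. For suitable $K$ and $R$, Lemma 3.5 shows that only $(0,0)$ can be a weak saddle point of
$$F(u,p):=\Psi(u,p)+(Rpu-4Kp^2)e.$$
However, for small $u\ne0$,
$$F(u,0)=\tfrac12u^2\Phi^k_{xx}(x,y)[h,h]+o(u^2)<0=F(0,0).$$
So $F$ has no weak saddle point. Extending $u$ and $p$ to affine functions on $X^k$ and $Y^k$ exhibits $F$ as the restriction of a Lipschitz coupling with $k$ copies. Lemma 3.3 applies.

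This also settles (i) and (ii) when $W_1=\emptyset$. Assume from now on that $W_1\neq\emptyset$ and that $(\mathrm P_1)$ fails. Choose $\lambda_0$ in the relative interior of $W_1$, and put
$$L:=\{z\in Z\mid\lambda z=0\ \ \forall\lambda\in W_1\}.$$
A nonnegative affine function on $W_1$ that vanishes at $\lambda_0$ vanishes identically. That is,
$$\lambda z\ge0\ \ \forall\lambda\in W_1\ \text{ and }\ \lambda_0z=0\quad\Longrightarrow\quad z\in L.\tag{4}$$
Since $\lambda_0\notin B^\circ$, (4) gives a nonzero vector $c\in Z_+\cap L$. In Lemma 3.7, take for $\omega_1,\omega_2$ remainders of longest chords of $X$ and $Y$.

*Part (i).* At each weak saddle point of $G_c$, the minimizer has a feasible directional derivative $\zeta\le-c$. This vector lies in $-Z_+\setminus\{0\}$ and in the first contingent cone of Definition 2.1(c). Thus $G_c$ has no proper saddle point. By Lemma 3.4, neither does some coupling with $2(k-1)(m+1)+2$ copies.

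*Part (ii).* Suppose that $(\mathrm S_1)$ fails too. Then $\lambda_0f(\cdot,\bar y)$ is affine on a nondegenerate segment, for some $\bar y$. The corresponding remainder $\omega$ satisfies $\lambda_0\omega=0$, and $\lambda\omega\ge0$ for all $\lambda\in W_1$. By (4), it takes values in $L$.

Let $z_1,\dots,z_l$ be a basis of $L$, so that $1\le l\le k-1$. For $s,p\in[-1,1]^l$ put
$$g(s):=\sum_{j=1}^l\big(s_jz_j+\omega(s_j)\big),$$
$$H(s,p):=g(s)+\sum_{j=1}^l\omega_2(p_j)+\big(R\langle p,s\rangle-4K|p|^2\big)e,$$
where $K>0$ bounds $\|\omega_2''\|$ and $R>8K\sqrt l$. Using disjoint variables in the summands, define
$$F:=H+\sum_{j=1}^l\big(G_{z_j}+G_{-z_j}\big).$$

Suppose that $(u,v)$ is a saddle point of $F$. Its components are weak saddle points of the summands. As $u'$ ranges over the minimizer's strategies, the derivatives $F_u(u,v)(u'-u)$ form a convex set with no element $<0$. By $(*)$, some $\lambda\in B$ is nonnegative on all of them. Lemma 3.7(b) gives $\lambda(\pm z_j)\le0$ for every $j$. Hence $\lambda$ vanishes on $L$, and $\lambda g\equiv0$.

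The feasible direction $-s$ now gives $\langle p,s\rangle\le0$, so $s=p=0$ by Lemma 3.5. The map $g$ is $C^1$ with values in $L$, and $g(0)=0$. Its derivative at $0$ is an isomorphism onto $L$. By the inverse function theorem, $g(s')=-\varepsilon c$ for some $s'$ and some $\varepsilon>0$. Replacing $s$ by $s'$ changes $F$ by $-\varepsilon c$, a contradiction.

Apart from the remainders, $s$ occurs only in biaffine terms. Lemma 3.4 therefore gives a coupling with no saddle point. Its number of copies is
$$2l\,[2(k-1)(m+1)+3]\le4k^2(m+1).\qquad\square$$

PROOF OF THEOREM 3.2. We may assume that $(\mathrm P_1)$ fails. If $W_1=\emptyset$, apply Theorem 3.1(iii), noting that $k\le2k-2$.

Otherwise take $c$ as above, and apply Lemma 3.7 with $\omega_1=\omega_2=0$. Give the minimizer a further variable $s\in[-1,1]$ and the maximizer a further variable $p\in[-1,1]$. Then
$$F:=G_c+sc+(9ps-4p^2)e$$
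is an extended coupling with $2k-2$ copies.

At a saddle point, choose $\lambda$ by $(*)$ as before. Lemma 3.7(b) gives $\lambda c\le0$, so $\lambda c=0$. The direction $-s$ gives $ps\le0$, and Lemma 3.5 with $K=D=1$ gives $s=p=0$. Replacing $s$ by $-1$ now changes $F$ by $-c$, a contradiction. □

COROLLARY 3.8. *Let a class of $Z$-valued payoffs be closed under sums in independent variables and under addition of continuous $Z_+$-(convex-concave) functions. If all its members have a saddle point of a given type, then every smooth member on a product of finite-dimensional convex bodies satisfies the corresponding condition of Theorem 3.1.*

PROOF. The class contains every coupling of each such member. □

REMARK 3.9. The three conditions differ even for polynomials independent of $y$, with $Z_+=\mathbb R^2_+$. For $f=(x^4,x^3)$ on $X=[-1,1]$, all couplings have saddle points, but some have no proper one. For $f=(x_1^4,\ x_1^3+x_2^2)$ on $X=[-1,1]^2$, all couplings have weak saddle points, but some have no saddle point. In both cases the only member of $W_1$ is a multiple of $(1,0)$.

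## 4. Existence theorems for couplings with few copies

We now show that fewer copies do not force Tanaka's conditions. Put
$$\chi(x):=x^5(1-x)\sin^2(\pi/x)\quad(0<x<1),\qquad \chi(x):=0\quad\text{otherwise}.$$
This function is nonnegative and $C^2$ on $\mathbb R$. It vanishes with its derivative at the points $1/n$, and
$$\chi''(x)=2\pi^2x\cos(2\pi/x)+O(x^2)\qquad(x\downarrow0).\tag{5}$$
In this section $Y=[0,1]$, and $f$ does not depend on $y$.

THEOREM 4.1. *There is a smooth $f$ violating $(\mathrm W_1)$ such that every extended coupling with at most $k-1$ copies has a proper saddle point.*

PROOF. Choose a basis $\lambda_1,\dots,\lambda_k\in B^\circ$ of $Z^*$, with dual basis $z_1,\dots,z_k$. On $X=[0,2k+2]$ set
$$f(x,y):=\sum_{j=1}^k\chi(x-2j)z_j.$$
A convex function on $X$ that vanishes on $[0,2]$ and at $2k+2$ is identically zero. Hence $\lambda f$ is convex only for $\lambda=0$, and $W_1=\emptyset$.

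Let $F$ be an extended coupling with $N\le k-1$ copies. Let $u$ be a strategy of the minimizer, with $X$-coordinates $x_1,\dots,x_N$. Some interval $(2j,2j+1)$, $1\le j\le k$, contains none of these coordinates. In
$$\lambda_jF=\sum_{i=1}^N\chi(x_i-2j)+\lambda_jb,$$
the first term is nonnegative everywhere and zero at $u$, and the second is convex in the minimizer's variables. Thus $\lambda_j$ satisfies the first inequality of Theorem 2.3 for every convex combination representing $u$. The second inequality holds for every $\mu\in B$.

Apply Theorem 2.3 with $\Lambda_1=\Lambda_2=\operatorname{conv}\{\lambda_1,\dots,\lambda_k\}$. Since this set lies in $B^\circ$, the resulting point is a proper saddle point. □

THEOREM 4.2. *There is a smooth $f$ violating $(\mathrm P_1)$ such that every extended coupling with at most $2k-3$ copies has a proper saddle point.*

PROOF. Put $r=k-1$. A functional supporting $Z_+$ at a nonzero boundary point gives some $\lambda_0\in B\setminus B^\circ$. Complete it to a basis of $Z^*$ by $\lambda_1,\dots,\lambda_r\in B^\circ$, and let $z_0,\dots,z_r$ be the dual basis. Let $g_0$ be a polynomial with $g_0''(x)=\prod_{j=1}^r(x-2j)^2$, so that $g_0$ is strictly convex. On $X=[0,2k]$ set
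$$f(x,y):=g_0(x)e+\sum_{j=1}^r\chi(x-2j)z_j.$$
If $\lambda\in W_1$, then (5), applied just to the right of $2j$, forces $\lambda z_j=0$ for $j=1,\dots,r$. Thus $W_1=\{\lambda_0\}$, and $(\mathrm P_1)$ fails.

Let $F$ be an extended coupling with $N\le2r-1$ copies. The scalar function $\lambda_0F=\sum_ig_0(x_i)+\lambda_0b$ is convex-concave, so it has saddle points. These are interchangeable and $g_0$ is strictly convex, so they all have the same $X$-coordinates $a_1,\dots,a_N$. Since $N<2r$, there is $j\in\{1,\dots,r\}$ such that $a_i=2j$ for at most one index $i$.

For $0\le t\le1$ put
$$\mu_t:=(1-t)\lambda_0+t\lambda_j,\qquad g_t(x):=\mu_tf(x,y)=g_0(x)+t\chi(x-2j).$$
Let $\hat g_t$ be the convex envelope of $g_t$ on $X$, and let $O_t:=\{x\mid\hat g_t(x)<g_t(x)\}$. Since $g_0\le\hat g_t\le g_t$, the set $O_t$ lies in the union of the disjoint open intervals
$$I_n:=\Big(2j+\frac1{n+1},\ 2j+\frac1n\Big),\qquad n\ge1.$$
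Moreover, for each $n$,
$$O_t\subset(2j,\ 2j+1/n)\quad\text{for all small }t.\tag{6}$$
To see this, consider the function equal to $g_0$ to the left of $2j+1/n$ and to $g_t$ to the right. It is a $C^1$ minorant of $g_t$. It is convex for small $t$, because $g_0''$ has a positive minimum on $[2j+1/n,2j+1]$.

Let $S_t$ be the set of saddle points of the scalar convex-concave function
$$\hat F_t:=\sum_i\hat g_t(x_i)+\mu_tb.$$
Each $\hat g_t$ is continuous and $|\hat g_t-\hat g_s|\le|t-s|\max\chi$. Hence $\hat F_t$ is jointly continuous in $t$ and the strategies. The sets $S_t$ are therefore nonempty, compact and convex, and depend upper semicontinuously on $t$. Note that $\hat F_0=\lambda_0F$.

We claim that, for some $t>0$, some point of $S_t$ has $x_i\notin O_t$ for all $i$. By (6) and upper semicontinuity at $0$, there is $t_0\in(0,1]$ such that $x_i\notin O_t$ throughout $S_t$ whenever $0<t\le t_0$ and $a_i\ne2j$. At most one index $i$ remains. The graph
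$$\Sigma:=\{(t,u,v)\mid0<t\le t_0,\ (u,v)\in S_t\}$$
is connected, since $t\mapsto S_t$ is upper semicontinuous on an interval and has nonempty compact connected values. If the claim failed, the remaining coordinate $x_i$ would lie in $O_t$ at every point of $\Sigma$. By connectedness it would stay in a single interval $I_n$. This contradicts (6), applied with $n+1$, as $t\to0$.

At the point $(u,v)\in S_t$ given by the claim, $\mu_tF(u,\cdot)=\hat F_t(u,\cdot)$. Also $\mu_tF\ge\hat F_t$ everywhere. Hence $(u,v)$ is a saddle point of $\mu_tF$. Since $\mu_t\in B^\circ$, it is a proper saddle point of $F$. □

COROLLARY 4.3. *For every cone $Z_+$ as in Section 1, the following hold for smooth $f$.*

(i) *All couplings have weak saddle points if those with at most $k$ copies do.*

(ii) *All extended couplings have proper saddle points if those with at most $2k-2$ copies have saddle points.*

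*Neither number can be lowered, even if the saddle points in the hypothesis are required to be proper.*

PROOF. Parts (i) and (ii) follow from Theorems 3.1 and 3.2 and Corollary 2.4. For the last assertion, apply Theorem 3.1(iii) to the function of Theorem 4.1, and Theorem 3.2 to that of Theorem 4.2. □

REMARK 4.4. Smoothness cannot be replaced by continuity in Theorems 3.1(i) and 3.2. Let $k=2$, and take $\lambda_0,\lambda_1,z_1$ as in the proof of Theorem 4.2. On $X=[0,1]$ put
$$f(x,y):=-\sqrt x\,e+x\sin^2(\pi/x)\,z_1,\qquad f(0,y):=0.$$
Second derivatives near $0$ again give $W_1=\{\lambda_0\}$. Repeat that proof with $g_0(x)=-\sqrt x$ and with $0$ in place of $2j$. No $a_i$ equals $0$, because the right derivative of $g_0$ there is $-\infty$, while that of a finite convex function is less than $+\infty$. Thus no index remains in the claim, and every extended coupling has a proper saddle point, however many copies it has.

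## 5. Conclusions

For smooth functions in finite dimensions, Tanaka's scalarization hypotheses describe exactly when cone saddle points exist in all couplings. The only freedom left is that, for ordinary saddle points, one player may rely on strict positivity and the other on strict convexity or concavity. Below $k$ copies, proper saddle points can be guaranteed with no convex positive scalarization at all. Below $2k-2$ copies, they can be guaranteed with no strictly positive one. The first threshold is exact, and so is the second when auxiliary variables are allowed. Without auxiliary variables, we have bounded but not determined the number of copies needed in Theorem 3.1(i) and (ii).
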